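# Local Convex Hull spurious holes and radius thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The local convex hull $\hat S_r$ of an iid sample of size $n$ in $\mathbb R^D$, $D\ge2$, is the union of the convex hulls of the $r$-neighbourhoods of the observations. It is used to estimate supports and level sets, and it is often tuned by increasing $r$ until its spurious holes close. We determine the radius at which this happens. On a region inside the support where the minimum of the density is $f_0$, it satisfies
$$nf_0\,\omega_D\,(r/\sqrt2)^D=\ln n+\Theta(\sqrt{\ln n}),$$
where $\omega_D$ is the volume of the unit ball. The second term has this order in every dimension, whereas it has order $\ln\ln n$ for unions of balls. For a uniform sample it is a deterministic shift, and the remaining fluctuation is Gumbel. In the plane, the same formula gives the radius from which $\hat S_r$ is homeomorphic to a smooth support, boundary included. When $D\ge3$ that radius has the same order, but cavities along the boundary can outlast the inner holes.

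## 1 Introduction

The local convex hull was introduced in ecology by Getz and Wilmers (2004), to draw home ranges that respect lakes, fences and other hard boundaries. Its fixed radius version appears in Getz et al. (2007). Aaron and Bodart (2016) studied it as a support estimator, and Aaron and Garrido (2023) built density and level set estimators on it. The ecological papers also propose a tuning rule, *minimum spurious hole covering*: take the smallest parameter for which the estimate has the topology of the true set. As far as we know, the radius selected by this rule has not been determined. The purpose of this paper is to find it.

Consider independent observations $\mathbb X_n=\{X_1,\dots,X_n\}$ in $\mathbb R^D$, $D\ge2$, with density $f$ and support $S$. Write $H(A)$ for the convex hull of $A$, $|A|$ for its volume and $B(x,r)$ for the closed ball. The local convex hull is
$$H_r(E)=\bigcup_{z\in E}H(B(z,r)\cap E),\qquad \hat S_r=H_r(\mathbb X_n).\tag{1}$$
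Aaron and Bodart (2016) proved that, for a smooth support and suitable radii, $\hat S_{r_n}$ is eventually almost surely homeomorphic to $S$. For densities bounded below, their Hausdorff rate uses radii of order $(\ln n/n)^{1/(D+1)}$. These are sufficient conditions, and they do not locate the transition.

**Holes inside the support.** Sharp results are classical for unions of balls. For a uniform density $f_0$, the smallest radius $\Delta_n$ at which the balls centred on the sample cover a fixed inner region satisfies
$$nf_0\omega_D\Delta_n^D=\ln n+(D-1)\ln\ln n+O_{\mathbb P}(1).$$
See Hall (1985), Janson (1986), and Proposition 3.4 in Penrose (2023). For homology, see Bobrowski and Weinberger (2017).

These results place the threshold for (1) only between about $\sqrt2\Delta_n$ and $2\Delta_n$. Indeed, the centre of an empty ball of radius $r/\sqrt2$ is not in $\hat S_r$, while Delaunay simplices of circumradius at most $r/2$ are. The gap is a factor $2^{D/2}$ in sample size. The lower value is not valid for all point sets: for the triangular lattice the ratio is $\sqrt3$.

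The difficulty is that a point is uncovered when each nearby observation sees nothing in some half-space. The half-space depends on the observation, so the empty region has no prescribed shape.

In Section 2 we show that the ratio tends to $\sqrt2$, and that this freedom of shape raises the second order term from $\ln\ln n$ to $\sqrt{\ln n}$. The upper bound adapts the container method of Kleitman and Winston (1982), Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015) to Poisson processes and convex hulls. The version we need is proved here in full.

**Topology up to the boundary.** Covering the inside of $S$ does not guarantee the right topology, since local hulls can overhang one another near $\partial S$. In Section 3 we prove that in the plane, which is the home range setting, overhangs do not change the formula for the threshold. When $D\ge3$ they can. This boundary effect is analogous to the one found for unions of balls by de Kergorlay, Tillmann and Vipond (2022) and Penrose (2023). The proofs of the limit law and of the higher dimensional statements are in the appendices.

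## 2 Holes inside the support

### 2.1 Main Results

Put $v_D=2^{-D/2}\omega_D$, and let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^D$. We write "w.h.p." for "with probability tending to one". The first theorem gives the probability of a hole at a given place.

**Theorem 1.** *There are constants $c_1,C_1>0$, depending only on $D$, such that for all large $\lambda$*
$$e^{-v_D\lambda+c_1\sqrt\lambda}\le\mathbb P\big(0\notin H_1(\Pi_\lambda)\big)\le\mathbb P\big(B(0,1)\not\subset H_1(\Pi_\lambda)\big)\le e^{-v_D\lambda+C_1\sqrt\lambda}.$$

An empty ball of radius $1/\sqrt2$ has probability $e^{-v_D\lambda}$. So, given that the origin is uncovered, the probability that this ball is empty is only $e^{-\Theta(\sqrt\lambda)}$.

For whole regions we use the ball-standardness of Aaron and Garrido (2023), without its connectedness requirement.

**Definition 1. Ball-standardness.** *A nonempty compact set $K$ is ball standard if there are $r_0,\delta_0>0$ such that $K\cap B(x,r)$ contains a ball of radius $\delta_0r$ whenever $x\in K$ and $r\le r_0$.*

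Given $f_0>0$, define $r_n^-<r_n^+$ by
$$nf_0v_D\,(r_n^\pm)^D=\ln n+c_\pm\sqrt{\ln n}.\tag{2}$$
The constants $0<c_-<c_+$ depend only on $D$ and are fixed in the proofs.

**Theorem 2.** *Let $K$ be ball standard. Suppose that $f$ is Hölder continuous near $K$ and that $f_0=\min_Kf>0$. Let $R_n=\inf\{r:K\subset\hat S_r\}$.*

1. *W.h.p., $r_n^-\le R_n\le r_n^+$.*
2. *If $f=f_0$ near $K$, there is a deterministic sequence $b_n=\ln n+\Theta(\sqrt{\ln n})$ such that, for all $t\in\mathbb R$,*
$$\mathbb P\big(nf_0v_DR_n^D-b_n\le t\big)\to\exp(-e^{-t}).$$

In the uniform case this gives $R_n/\Delta_n=\sqrt2+\Theta(1/\sqrt{\ln n})$ w.h.p. We do not identify a limit for $(b_n-\ln n)/\sqrt{\ln n}$.

The result transfers to level set estimators. The hypothesis on $\hat f$ below is of the kind established in Theorem 2 of Aaron and Garrido (2023).

**Corollary 1.** *Suppose that $\max_i|\hat f(X_i)-f(X_i)|\to0$ in probability, and let $t<f_0$. Then Theorem 2 also holds with $H_r(\{X_i:\hat f(X_i)\ge t\})$ in place of $\hat S_r$.*

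### 2.2 Proofs

#### 2.2.1 Notations

The set $H_r(E)$ is nondecreasing in $r$ and in $E$. Whether it contains $x$ depends only on $E\cap B(x,2r)$.

**Coupling.** Take a unit rate Poisson process of points $(x,u)\in\mathbb R^D\times(0,\infty)$, and let $\Pi_\lambda$ consist of the $x$ with $u\le\lambda$. List the points with $f(x)>0$ by increasing $u/f(x)$. Their locations are iid with density $f$, and we take them as $X_1,X_2,\dots$ W.h.p. the $n$-th value of $u/f(x)$ is within $n^{2/3}$ of $n$. Hence, with $\Pi^\pm=\Pi_{nf_0(1\pm2/\ln n)}$, w.h.p.
$$\Pi^-\cap\{f\ge f_0(1-\tfrac1{\ln n})\}\subset\mathbb X_n,\qquad \mathbb X_n\cap\{f\le f_0(1+\tfrac1{\ln n})\}\subset\Pi^+.\tag{3}$$

**Admissible and light sets.** Let $\lambda\ge6$ and $\tau=\lambda^{-3}$. Fix a closed convex set $\Omega$ with $0\in\Omega\subset B(0,1)$. Fix also a symmetric Borel set $\Gamma\subset\Omega^2$ of *forbidden pairs* of distinct points. It will be empty until Section 3.

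A finite set $E\subset\Omega$ is *admissible* if $B(0,\tau)\not\subset H_1(E)$ and $E$ contains no forbidden pair. Subsets of admissible sets are admissible.

For a Borel set $W\subset\Omega$, a point $z\in W$ and a unit vector $e$, put
$$m_z(e)=\int_0^1\mathbb I_{W\cap B(z,1)}(te)\,t^{D-1}dt,$$
$$\beta_W(z)=\int_{\mathbb S^{D-1}}\min\big(m_z(e),m_z(-e)\big)\,de,\qquad\gamma_W(z)=|\{y\in W:(z,y)\in\Gamma\}|.$$
Thus $\beta_W(z)$ measures how much of $W$ the point $z$ sees on opposite sides of the origin. Both $\beta_W$ and $\gamma_W$ increase with $W$. We call $W$ *$\eta$-light* if both are at most $\eta$ at every point of $W$.

**Radial functions.** Let $\ell(e)$ be the length of $\Omega\cap\mathbb R_+e$. Define $\rho(e)\in[0,\ell(e)]$ by
$$\rho(e)^D=D\int_0^{\ell(e)}\mathbb I_{W^c}(te)\,t^{D-1}dt.$$
Then $|\Omega\setminus W|=D^{-1}\int\rho(e)^Dde$, and for $T\ge0$
$$D\int_0^T\mathbb I_W(te)\,t^{D-1}dt\ge\min(T,\ell(e))^D-\rho(e)^D.\tag{4}$$

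#### 2.2.2 General bounds

The first lemma turns a volume bound on light sets into a probability bound.

**Lemma 1.** *Let $0\le v\le|\Omega|$ and $M\ge1$. Suppose that, for all $\eta\ge1/\lambda$, every $\eta$-light set $W$ satisfies $|\Omega\setminus W|\ge v-M\sqrt\eta$. Then*
$$\mathbb P(\Pi_\lambda\cap\Omega\text{ is admissible})\le\exp(-v\lambda+C\sqrt\lambda),$$
*where $C$ depends only on $D$ and $M$.*

*Proof.* Define
$$Z(W)=\sum_{j\ge0}\frac{\lambda^j}{j!}\int_{W^j}\mathbb I\big\{\{y_1,\dots,y_j\}\text{ is admissible}\big\}\,dy=e^{\lambda|W|}\,\mathbb P(\Pi_\lambda\cap W\text{ is admissible}).$$
Define $Z(W;z)$ by the same series, with $z$ added to the configuration. Put $A=24M^2$, $w=|\Omega|-v$ and
$$Z_k=\sup\{Z(W):|W|\le w+A/k\}.$$
We claim that, for integers $2\le k<\sqrt\lambda$,
$$Z_k\le(1+4\lambda s)^{D+1}Z_{k+1},\qquad\text{where } s=\frac A{k(k+1)}.\tag{5}$$
Unit balls have volume less than $6$ in every dimension, so $s\ge12/\lambda\ge\omega_{D-1}\tau$.

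It is enough to consider $W$ with $w+A/(k+1)<|W|\le w+A/k$. Removing volume at least $s$ from $W$ leaves a set on which $Z\le Z_{k+1}$.

The points of $W$ where $\max(\beta_W,\gamma_W)\le4s$ form a $4s$-light set, so its volume is at most $w+2M\sqrt s$. The other points therefore have volume at least $ks-2M\sqrt s$. This is at least $s$, because $(k-1)^2s\ge A/6=4M^2$. Choose among them a Borel set $V$ of volume $s$. A configuration either avoids $V$ or has a point in it, so
$$Z(W)\le Z_{k+1}+\lambda\int_VZ(W;z)\,dz.\tag{6}$$

Fix $z\in V$. If $\gamma_W(z)>4s$, the configuration must avoid the forbidden partners of $z$, and so $Z(W;z)\le Z_{k+1}$.

Otherwise $\beta_W(z)>4s$. On each ray $\mathbb R_+e$, keep the initial part of $W\cap B(z,1)$ whose mass for $t^{D-1}dt$ is
$$\frac{4s}{\beta_W(z)}\min(m_z(e),m_z(-e)).$$
This gives a set $Y\subset W\cap B(z,1)$ of volume $4s$ that is bisected by every hyperplane through $0$. Consequently every open half-space $G$ meeting $B(0,\tau)$ satisfies
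$$|Y\cap G|\ge2s-\omega_{D-1}\tau\ge s.$$

Suppose that $E\cup\{z\}$ is admissible. Then some point of $B(0,\tau)$ lies outside $H(E\cap Y)$. Apart from a null set of configurations, one of two cases occurs.

- The set $E\cap Y$ has $j\le D$ points. The rest of $E$ lies in $W\setminus Y$.
- The set $H(E\cap Y)$ is a full-dimensional simplicial polytope. The open half-space $G$ beyond one of its facets then meets $B(0,\tau)$, and $E\subset W\setminus(Y\cap G)$. The $D$ vertices of this facet leave at most two choices for $G$.

Integrate first over the rest of $E$, which is admissible, and then over the $j$ or $D$ distinguished points. This gives
$$Z(W;z)\le\Big(\sum_{j=0}^D\frac{(4\lambda s)^j}{j!}+2\frac{(4\lambda s)^D}{D!}\Big)Z_{k+1}\le3(1+4\lambda s)^DZ_{k+1}.$$
Together with (6), this proves (5).

Since $A/2\ge v$, we have $Z(\Omega)\le Z_2$. For $k=\lceil\sqrt\lambda\rceil$ we have the trivial bound $Z_k\le\exp(\lambda w+A\sqrt\lambda)$. Finally,
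$$\sum_{k\ge1}\ln\Big(1+\frac{4A\lambda}{k^2}\Big)\le\int_0^\infty\ln\Big(1+\frac{4A\lambda}{t^2}\Big)dt=2\pi\sqrt{A\lambda}.$$
Iterating (5) and multiplying by $e^{-\lambda|\Omega|}$ proves the lemma. $\square$

The second lemma is the source of the constant $v_D$. It compares nearly perpendicular lines through the origin.

**Lemma 2.** *Let $\Omega=B(0,1)$ and $\Gamma=\emptyset$. There is $M=M(D)$ such that every $\eta$-light set satisfies $|\Omega\setminus W|\ge v_D-M\sqrt\eta$.*

*Proof.* We may assume that $\delta=\sqrt\eta\le1$. Let $\rho_+(e)$ and $\rho_-(e)$ be the larger and the smaller of $\rho(e)$ and $\rho(-e)$. Draw $e'$ uniformly on the sphere. Then draw $e$ uniformly in the band $\{|\langle e,e'\rangle|\le\delta\}$, whose area is at least $c\delta$ for some $c=c(D)>0$. By rotation invariance, $e$ is also uniform on the sphere.

Fix $e'$ with $\rho_-(e')<1$. By (4), for any $\varepsilon>0$ there is $z\in W\cap\mathbb Re'$ with $\|z\|\le\rho_-(e')+\varepsilon$. Put $T^2=(1-\|z\|^2-2\delta)_+$. For $e$ in the band, $B(z,1)$ contains the segment $[-Te,Te]$. So (4) gives
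$$D\min(m_z(e),m_z(-e))\ge T^D-\rho_+(e)^D.$$
Integrate over the band, use $\beta_W(z)\le\delta^2$, and let $\varepsilon\to0$. We obtain
$$\mathbb E\big(\rho_+(e)^D\mid e'\big)\ge\big(1-\rho_-(e')^2\big)^{D/2}-D\delta-D\delta/c.$$
This also holds when $\rho_-(e')=1$. Therefore
$$\frac{2|\Omega\setminus W|}{\omega_D}=\mathbb E\big(\rho_-(e')^D+\rho_+(e)^D\big)\ge\mathbb E\Big(\rho_-(e')^D+\big(1-\rho_-(e')^2\big)^{D/2}\Big)-O(\delta).$$
By convexity of $t\mapsto t^{D/2}$, the last expectation is at least $2\cdot2^{-D/2}$. $\square$

#### 2.2.3 Proof of main Theorems and Corollaries

**Proof of Theorem 1.** Lemmas 1 and 2 give
$$\mathbb P\big(B(0,\tau)\not\subset H_1(\Pi_\lambda)\big)\le\exp(-v_D\lambda+C\sqrt\lambda).$$
Covering $B(0,1)$ with $O(\lambda^{3D})$ balls of radius $\tau$ proves the upper bound.

For the lower bound, call a pair $y,z$ *obtuse* if $\langle y,z\rangle\le0$ and $\|y-z\|\le1$. Such a pair satisfies
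$$\|y\|^2+\|z\|^2+2|\langle y,z\rangle|\le1.\tag{7}$$
Suppose that $0\notin E$ and that $E$ has no obtuse pair. Then, for each $z\in E$, the set $B(z,1)\cap E$ lies in $\{\langle\cdot,z\rangle>0\}$, so $0\notin H_1(E)$. In particular,
$$E\cap B(0,1/\sqrt2)=\emptyset\ \Longrightarrow\ 0\notin H_1(E).\tag{8}$$

Let $s=\varepsilon/\sqrt\lambda$, with $\varepsilon$ small. In this paragraph $c$ and $C$ depend only on $D$. Require that $\Pi_\lambda$ have no point in $\{\|y\|^2\le\frac12-s\}$, a ball of volume at most $v_D-cs$. By (7), any obtuse pair then lies in the shell
$$\Sigma=\{\tfrac12-s<\|y\|^2<\tfrac12+s\}$$
and satisfies $|\langle y,z\rangle|\le s$. We have $|\Sigma|\le Cs$, and each $z\in\Sigma$ forms an obtuse pair with at most a fraction $Cs$ of $\Sigma$.

With probability at least $1/2$, the shell contains at most $k=2C\lambda s$ points. Also $Cks=2C^2\varepsilon^2\le1/2$ for small $\varepsilon$. If these points are placed one at a time, no obtuse pair appears with probability at least
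$$(1-Cks)^k\ge\exp(-8C^3\varepsilon^3\sqrt\lambda).$$
Hence
$$\mathbb P(0\notin H_1(\Pi_\lambda))\ge\tfrac12\exp\big(-v_D\lambda+(c\varepsilon-8C^3\varepsilon^3)\sqrt\lambda\big).$$
A small fixed $\varepsilon$ concludes the proof. $\square$

From now on $c_-=c_1/(2\sqrt{v_D})$. The next lemma is also used in Section 3.

**Lemma 3.** *Let $K$ be ball standard, let $f$ be Hölder on $K$ with $f_0=\min_Kf>0$, and fix $N$. W.h.p. both of the following hold.*

1. *For every $r\in[r_n^-/2,r_n^-]$, at least $N$ components of the complement of $\hat S_r$ lie in $K$.*
2. *For every $r\le r_n^-/2$, the set $\hat S_r$ has at least $N$ isolated points.*

*Proof.* Write $r_-=r_n^-$. Near a minimiser of $f$, the set $K$ contains a ball of radius $(\ln n)^{-O(1)}$ on which $f_0\le f\le f_0(1+1/\ln n)$. By (3), w.h.p. $\Pi^-\subset\mathbb X_n\subset\Pi^+$ on this ball. Place in it $n(\ln n)^{-O(1)}$ disjoint balls $B(x_j,6r_-)$, and consider the events
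$$x_j\notin H_{r_-}(\Pi^+)\qquad\text{and}\qquad\partial B(x_j,4r_-)\subset H_{r_-/2}(\Pi^-).$$
All these events depend on disjoint regions, so they are independent. By Theorem 1, the first has probability at least $n^{-1}\exp(c_-\sqrt{\ln n}-O(1))$, and the second has probability tending to one. The number of $j$ for which both occur is thus binomial, with mean tending to infinity. By monotonicity, each such $j$ gives a component of the complement inside $B(x_j,4r_-)$, for all $r\in[r_-/2,r_-]$.

For the second point, consider the event that $\Pi^+\cap B(x_j,0.6r_-)$ is a single point, belonging to $\Pi^-\cap B(x_j,0.1r_-)$. Its probability is $n^{-(0.6\sqrt2)^D+o(1)}\ge n^{-3/4}$. These events are independent, and each gives an isolated point of $\hat S_r$ for all $r\le r_-/2$. $\square$

**Proof of Theorem 2.** Lemma 3 gives $R_n\ge r_n^-$ w.h.p.

For $r=r_n^+$, cover $K$ with $O(n)$ balls of radius $r$ centred in $K$. For large $n$, we have $f\ge f_0(1-1/\ln n)$ within $3r$ of $K$. When $r$ is taken as unit length, $\Pi^-$ has an intensity $\lambda$ with $v_D\lambda=\ln n+c_+\sqrt{\ln n}+O(1)$. By (3) and Theorem 1,
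$$\mathbb P(R_n>r_n^+)\le o(1)+O(n)\exp(-v_D\lambda+C_1\sqrt\lambda).$$
This tends to zero if $c_+>C_1/\sqrt{v_D}$. The second point is proved in Appendix A. $\square$

**Proof of Corollary 1.** W.h.p. all observations in a fixed neighbourhood of $K$ satisfy $\hat f(X_i)\ge t$. The two local convex hulls then agree on $K$ for all $r$ below a fixed constant, so the two thresholds are equal w.h.p. $\square$

## 3 Topology up to the boundary

### 3.1 Main Results

**Definition 2. Rolling ball condition.** *A compact set $S$ satisfies the $R_0$-rolling ball condition if each $\sigma\in\partial S$ has a unit vector $\nu(\sigma)$ with the following property. The open balls of radius $R_0$ centred at $\sigma+R_0\nu(\sigma)$ and $\sigma-R_0\nu(\sigma)$ lie in $S$ and in $S^c$ respectively.*

In this section $S$ satisfies this condition, $f$ is Hölder on $S$, and $f_0=\min_Sf>0$. The radii $r_n^\pm$ are given by (2). We formalise the radius selected by the minimum spurious hole covering rule as
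$$R_n^{\rm top}=\inf\{r>0:\hat S_r\text{ is homotopy equivalent to }S\}.$$

**Theorem 3.**

1. *In every dimension $D\ge2$, w.h.p. there is no $r\le r_n^-$ for which $\hat S_r$ is homotopy equivalent to $S$.*
2. *Let $D=2$, $r_n\ge r_n^+$ and $r_n\to0$. Then w.h.p. a homeomorphism of the plane maps $S$ onto $\hat S_{r_n}$.*

*In particular, in the plane, w.h.p.*
$$n\pi f_0\,(R_n^{\rm top})^2=2\ln n+\Theta(\sqrt{\ln n}).$$

This holds even when $f$ attains its minimum on $\partial S$. The next theorem shows that $R_n^{\rm top}$ has order $(\ln n/n)^{1/D}$ in every dimension. It also shows that point 2 above fails for uniform samples when $D\ge3$.

**Theorem 4.**

1. *Let $E\subset S$ be finite, with $10^4d_H(E,S)\le r\le10^{-4}R_0$, where $d_H$ is the Hausdorff distance. Then a homeomorphism of $\mathbb R^D$ maps $S$ onto $H_r(E)$. Consequently $R_n^{\rm top}=O((\ln n/n)^{1/D})$ w.h.p.*
2. *Let $D\ge3$ and $f_1=\min_{\partial S}f$. If $nf_1v_Dr_n^D/\ln n\to a\in(0,2-2/D)$, then w.h.p. $\hat S_{r_n}$ is not homotopy equivalent to $S$.*

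The first point is a deterministic statement in the spirit of those of Davis (2012) on local reconstruction rules. We do not determine the leading constant of $R_n^{\rm top}$ when $D\ge3$.

### 3.2 Proofs

#### 3.2.1 Notations and a criterion

Let $d$ be the signed distance to $\partial S$, positive inside $S$. We use the following standard consequences of the rolling condition (Federer (1959), Walther (1999)). The boundary is a compact $C^1$ hypersurface. The map $(\sigma,t)\mapsto\sigma+t\nu(\sigma)$ is a homeomorphism from $\partial S\times(-R_0,R_0)$ onto $\{|d|<R_0\}$, and $d$ equals $t$ at the image point. The field $\nu$, extended to be constant along these normal segments, is Lipschitz on $\{|d|\le R_0/2\}$.

Since $d$ is 1-Lipschitz and $d(\sigma\pm R_0\nu(\sigma))=\pm R_0$, for all $y$ we have
$$|d(y)-\langle y-\sigma,\nu(\sigma)\rangle|\le\frac{\|y-\sigma\|^2}{2R_0}.\tag{9}$$

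Let $E\subset S$ be finite and $r<R_0/8$. An *overhang* is a pair of points
$$y=\sigma+t'\nu(\sigma),\qquad x=\sigma+t\nu(\sigma),\qquad -r\le t'<t\le3r,$$
such that $y\in H_r(E)$ and $x$ is not interior to $H_r(E)$.

**Lemma 4.** *If $\{d\ge3r\}\subset H_r(E)$ and there is no overhang, then a homeomorphism of $\mathbb R^D$ maps $S$ onto $H_r(E)$.*

*Proof.* We have $H_r(E)\subset\{d\ge-r\}$. Put
$$g(\sigma)=\min\{t\in[-r,3r]:\sigma+t\nu(\sigma)\in H_r(E)\}.$$
This function is lower semicontinuous, since $H_r(E)$ is closed. For $g(\sigma)<t\le3r$, the point $\sigma+t\nu(\sigma)$ is interior to $H_r(E)$. Hence $g$ is also upper semicontinuous, and near $\partial S$ the set $H_r(E)$ is given by $t\ge g(\sigma)$. On each normal segment, use the piecewise affine map that fixes $\pm4r$ and sends $0$ to $g(\sigma)$. Use the identity elsewhere. $\square$

#### 3.2.2 Bounds on overhangs in the plane

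The next lemma says that two close observations above an uncovered point keep the local convex hull out of the cone below it.

**Lemma 5.** *Let $G$ be a closed half-plane containing $0$, and let $E\subset G$ be finite with $0\notin H_1(E)$. Let $e,e'$ be unit vectors at angle $\psi\in[\pi/2,\pi)$. Suppose that the rays in directions $-e$ and $-e'$ meet $G$ in segments of finite lengths $l$ and $l'$. Suppose also that $E$ contains $p=se$ and $q=s'e'$, with $s,s'>0$ and*
$$(1+|\cos\psi|)\,(s^2+s'^2+l^2+l'^2)\le1.$$
*Then $H_1(E)$ does not meet the cone $N=-\mathbb R_+e-\mathbb R_+e'$.*

*Proof.* Put $\kappa=1+|\cos\psi|$, so that $\|te+t'e'\|^2\le\kappa(t^2+t'^2)$ for all real $t,t'$. In particular $\|p-q\|\le1$.

First, $E\cap N=\emptyset$. A point $y\in G\cap N$ can be written $-te-t'e'$ with $0\le t\le\mu l$ and $0\le t'\le\mu'l'$, where $\mu,\mu'\ge0$ and $\mu+\mu'=1$. Then
$$\begin{aligned}\mu\|y-q\|^2+\mu'\|y-p\|^2&\le\kappa\big[\mu^2l^2+\mu'^2l'^2+\mu s'^2+\mu's^2+2\mu\mu'(ls+l's')\big]\\&\le\kappa\big[\mu l^2+\mu'l'^2+(1-\mu'^2)s'^2+(1-\mu^2)s^2\big]\le1.\end{aligned}$$
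So one of $p,q$ is within distance $1$ of all three points $p,q,y$. Their convex hull contains $0$, hence $y\notin E$.

Second, no segment $[a,b]$ with $a,b\in E$ and $\|a-b\|\le1$ meets $N$. Such a segment avoids $0$, and its ends are outside $N$. If it meets $N$, it therefore crosses both bounding rays. Give $e$ and $e'$ the polar angles $0$ and $\psi$. The segment subtends an angle less than $\pi$. After relabelling, $a$ thus has angle in $(\psi,\pi)$ and $b$ has angle in $(\pi+\psi,2\pi)$. It follows that $\langle a,q\rangle\ge0$, $\langle b,p\rangle\ge0$ and $\langle a,b\rangle\le0$. Hence
$$\|a-q\|^2+\|b-p\|^2\le\|a\|^2+\|b\|^2+\|p\|^2+\|q\|^2\le\|a-b\|^2+\|p-q\|^2\le2.$$
If $\|a-q\|\le1$, then $H(\{a,b,q\})\subset H_1(E)$. This triangle contains $0$, since $[a,b]$ meets the ray opposite to $q$, which is a contradiction. The case $\|b-p\|\le1$ is symmetric.

Finally, $H_1(E)$ is a union of possibly degenerate triangles $H(\{z,a,b\})$, with $z\in E$ and $a,b\in E\cap B(z,1)$. Suppose that one of them meets a ray of $N$. The triangle avoids $0$, so it meets the line spanned by this ray only within $N$. A line that meets the triangle also meets $[z,a]\cup[z,b]$. This contradicts the first two steps. $\square$

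Now fix $h\ge0$, and put $G=\{y\in\mathbb R^2:y_2\ge-h\}$, $\Omega=B(0,1)\cap G$ and $e_\theta=(\cos\theta,\sin\theta)$. Declare the pair $\{se_\theta,s'e_{\theta'}\}$ forbidden if, for some $\delta\ge\lambda^{-1/2}$,
$$\delta\le\theta\le\tfrac\pi2-3\delta,\qquad\delta\le\theta'-\theta-\tfrac\pi2\le2\delta,\tag{10}$$
$$s,s'\ge\frac1\lambda,\qquad s^2+s'^2+\frac{h^2}{\sin^2\theta}+\frac{h^2}{\sin^2\theta'}\le1-3\delta.\tag{11}$$

**Lemma 6.** *The following hold for all $h\ge0$ and all $\lambda$ above an absolute constant.*

1. *Let $E\subset G$ be finite, $x\in B(0,\tau)\setminus H_1(E)$ and $y\in H_1(E)$. If $x-y$ makes an angle at most $\lambda^{-1/2}$ with $(0,1)$, then $E\cap\Omega$ is admissible.*
2. *For an absolute constant $C_2$, we have $\mathbb P(\Pi_\lambda\cap\Omega\text{ is admissible})\le\exp(-\pi\lambda/4+C_2\sqrt\lambda)$.*

*Proof.* For the first point, we only have to exclude forbidden pairs. Suppose that $E$ contains one. The point $x$ is higher than $y$, so it lies in $G$. Move the origin to $x$.

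The quantities $s,s',h$ change by at most $\lambda^{-3}$, and the angles change by $O(\lambda^{-2})$. Both sines in (11) are at least $\delta/2$. So $h/\sin\theta$ and $h/\sin\theta'$, which are at most $1$, change by $O(\lambda^{-2}/\delta)$. All these changes are $O(\delta/\lambda)$.

For large $\lambda$, the new angle between the two points lies in $[\frac\pi2,\frac\pi2+\frac52\delta]$, and the new sum in (11) is at most $1-\frac52\delta$. Lemma 5 thus applies. By (10), its cone contains $y$, a contradiction.

For the second point, we check the hypothesis of Lemma 1 with $v=\pi/4$ and $M=11$. Let $W$ be $\eta$-light, with $\eta\ge1/\lambda$. We may assume that $\delta=\sqrt\eta\le1/10$.

For $(\theta,\theta')$ satisfying (10), let $\rho_1,\rho_2,\rho_3,\rho_4$ be the values of $\rho$ at $e_\theta,e_{\theta'},-e_\theta,-e_{\theta'}$. The values of $\ell$ at these vectors are $1,1,\ell_3,\ell_4$, where $\ell_3=\min(1,h/\sin\theta)$ and $\ell_4=\min(1,h/\sin\theta')$. Put
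$$F=\Big(1-5\delta-\sum_{i=1}^4\rho_i^2\Big)_+,\qquad a_i=\ell_i^2-\rho_i^2\ge0,\qquad F'=(F-a_3-a_4)_+.$$
Then
$$F\le\min(F,a_3)+\min(F,a_4)+F'.\tag{12}$$
We bound the integrals of these three terms.

Fix $\theta$ such that $F>0$ for some $\theta'$. By (4), and since $\delta>\lambda^{-2}$, there is $p=se_\theta\in W$ with $\lambda^{-2}\le s^2\le\rho_1^2+\delta$. The ball $B(p,1)$ contains $\pm te_{\theta'}$ whenever $t^2\le1-\rho_1^2-5\delta$. So (4) gives
$$2m_p(e_{\theta'})\ge F,\qquad2m_p(-e_{\theta'})\ge\min(F,a_4).$$
Therefore $\int\min(F,a_4)\,d\theta'\le2\beta_W(p)\le2\eta$. Exchanging the two directions gives $\int\min(F,a_3)\,d\theta\le2\eta$ for each $\theta'$.

If $F'>0$, then $F'=1-5\delta-\rho_1^2-\rho_2^2-\ell_3^2-\ell_4^2$, so $\ell_3,\ell_4<1$. By (11), the pair $\{p,s'e_{\theta'}\}$ is then forbidden whenever
$$\lambda^{-2}\le s'^2\le\rho_2^2+F'+\delta.$$
By (4), the set $W$ has mass at least $F'/2$ on this part of the ray. Therefore $\int F'\,d\theta'\le2\gamma_W(p)\le2\eta$.

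Each angle ranges over an interval of length at most $\pi/2$, so (12) yields $\iint F\le3\pi\delta^2$. The region (10) has area $\delta(\pi/2-4\delta)$, and its sections have length at most $\delta$. The four directions lie in four different quadrants, whence $\iint\sum_i\rho_i^2\le2\delta|\Omega\setminus W|$. Combining these bounds,
$$|\Omega\setminus W|\ge\tfrac12\big(\tfrac\pi2-4\delta\big)(1-5\delta)-\tfrac{3\pi}2\delta\ge\tfrac\pi4-11\delta.\qquad\square$$

The exponent $\pi/4$ is half of $v_2=\pi/2$. This is just what is needed, because the boundary offers $r^{-1}$ locations and the inside offers $r^{-2}$.

#### 3.2.3 Proof of Theorem 3

The sets $S$ and $\hat S_r$ are a compact manifold with boundary and a compact polyhedron. For such sets, the number of components is a homotopy invariant. By Alexander duality, so is the number of bounded components of the complement. Both numbers are finite for $S$. As $S$ is ball standard, Lemma 3 with $K=S$ proves the first point.

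For the second, write $r=r_n$, $\lambda=nf_0(1-2/\ln n)r^2$ and $\tau=\lambda^{-3}$. We work on the event (3) and check the hypotheses of Lemma 4. By Theorem 1, the inclusion $\{d\ge3r\}\subset\hat S_r$ fails with probability at most
$$O(r^{-2})\exp(-\pi\lambda/2+C_1\sqrt\lambda).\tag{13}$$

Take a net of $\{|d|\le3r\}$ with mesh $\tau r/2$ and $O(r^{-1}\lambda^6)$ points. Suppose that there is an overhang $(y,x)$ with $x$ within $\tau r/2$ of the net point $x_0$. Use coordinates with origin $x_0$, unit length $r$ and $\nu(x_0)=(0,1)$. Put
$$\kappa=50r/R_0,\qquad h=d(x_0)/r+\kappa+\tau.$$
These numbers are deterministic. By (9),
$$B(0,7)\cap\{w_2\ge-h+\tau+2\kappa\}\subset B(0,7)\cap S\subset\{w_2\ge-h+\tau\}.$$

Let $E=\mathbb X_n\cap B(0,7)$. Since $\|y\|\le5$, we have $y\in H_1(E)$. The vector $x-y$ makes an angle $O(\tau r)$ with $(0,1)$. As $x$ is not interior to $\hat S_r$, an arbitrarily small move of $x$ puts us in the situation of Lemma 6(1). Here $h\ge0$, because $\tau\ge x_2\ge y_2\ge-h+\tau$.

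Thus $\mathbb X_n\cap\Omega$ is admissible, and so is its subset $\Pi^-\cap S\cap\Omega$. Independently of that subset, $\Pi^-$ avoids $\Omega\setminus S$ with probability at least $\exp(-2\lambda(2\kappa+\tau))$. By Lemma 6(2) and a union bound over the net, an overhang occurs with probability at most
$$O(r^{-1}\lambda^6)\exp\big(-\pi\lambda/4+C_2\sqrt\lambda+O(\lambda r)\big).\tag{14}$$

For large $n$ we have $r^{-2}\le n$ and $\pi\lambda/2\ge\ln n+c_+\sqrt{\ln n}-O(1)$. When $\lambda\le4\ln n$, we have $\lambda r\to0$, and (13) and (14) tend to zero provided $c_+$ is a large enough absolute constant. When $\lambda>4\ln n$, both are $O(ne^{-\lambda/2})=O(1/n)$, since $r\to0$. Lemma 4 concludes the proof. $\square$

## A Proof of the limit law in Theorem 2

The proof combines the log-convexity of partition functions with a standard blocking argument. Let
$$q_L(\lambda)=\mathbb P\big([0,L]^D\not\subset H_1(\Pi_\lambda)\big).$$
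For fixed $L$, Theorem 1 gives $\ln q_L(\lambda)=-v_D\lambda+O(\sqrt\lambda)$.

The event depends only on a cube of volume $V=(L+4)^D$. So $e^{V\lambda}q_L(\lambda)$ is a power series in $\lambda$ with nonnegative coefficients, and $\phi(s)=Ve^s+\ln q_L(e^s)$ is convex. We have $\phi(s)\sim(V-v_D)e^s$ as $s\to\infty$. Bounding $\phi'$ by left and right difference quotients gives $\phi'(s)\sim(V-v_D)e^s$. Thus $(\ln q_L)'(\lambda)\to-v_D$, and
$$q_L(\lambda+t/v_D)/q_L(\lambda)\to e^{-t},\quad\text{locally uniformly in }t.\tag{15}$$

Choose $\lambda_n$ with $q_1(\lambda_n)=\ln n/n$, so that $v_D\lambda_n\sim\ln n$. Define $r=r_n(t)$ by $nf_0r^D=\lambda_n+t/v_D$. Then $|K/r|\sim\kappa/q_1(\lambda_n)$, where $\kappa=|K|f_0v_D$. By ball-standardness, $\partial K$ has no Lebesgue density point, so $|\partial K|=0$.

Let $L$ be a multiple of $6$. Consider the cubes $(L+5)j+[0,L]^D$, $j\in\mathbb Z^D$, that lie in $K/r$. There are $(1+o(1))|K/r|(L+5)^{-D}$ of them, and a Poisson process covers them independently. The rest of $K/r$ lies in at most $(5D/L+o(1))|K/r|$ unit cubes.

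W.h.p., near $K$, the sample lies between two Poisson processes of intensities $(n\pm n^{2/3})f_0$. After rescaling, both intensities are $\lambda_n+t/v_D+o(1)$. With (15), this gives
$$\big|\mathbb P(R_n\le r_n(t))-\exp(-\theta_{n,L}e^{-t})\big|\le\frac{5D\kappa e^{-t}}L+o(1),\qquad\theta_{n,L}=\frac{\kappa\,q_L(\lambda_n)}{(L+5)^Dq_1(\lambda_n)},$$
locally uniformly in $t$.

By considering well separated unit cubes, we have $1-(1-q_1)^{(L/6)^D}\le q_L\le L^Dq_1$. So, for each $L$ and large $n$, $12^{-D}\kappa\le\theta_{n,L}\le\kappa$. Let $L_n\to\infty$ slowly enough, and put $b_n=v_D\lambda_n+\ln\theta_{n,L_n}$. The Gumbel limit follows. The first point of Theorem 2 then forces $b_n=\ln n+\Theta(\sqrt{\ln n})$. $\square$

## B Proof of Theorem 4

**First point.** Rescale so that $r=1$, and put $\varepsilon=10^{-4}$ and $C_z=H(B(z,1)\cap E)$. We first note that
$$d(w)\ge3\varepsilon\ \Longrightarrow\ w\in H(E\cap B(w,3\varepsilon))\subset H_1(E).\tag{16}$$
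Indeed, for every unit vector $u$ there is a point of $E$ within $\varepsilon$ of $w+2\varepsilon u$. So no hyperplane separates $w$ from $E\cap B(w,3\varepsilon)$.

By Lemma 4, it remains to exclude overhangs. Suppose that $(y,x)$ is one, on the normal $\nu$ at $\sigma$, with $y\in C_z$. By (16), $d(x)\le3\varepsilon$. Hence $B(z,1)\subset B(\sigma,3)$, where the error in (9) is at most $5\varepsilon$. It follows that $\langle\cdot-\sigma,\nu\rangle\ge-5\varepsilon$ on $C_z$, so $\|x-y\|\le8\varepsilon$.

Choose $x'\notin H_1(E)$ so close to $x$ that $\|x'-y\|\le9\varepsilon$ and the direction $\nu'$ of $x'-y$ satisfies $\|\nu'-\nu\|\le\varepsilon$. Let $y'$ be the last point of $[y,x']$ in the polytope $C_z$. There is a unit vector $u$ with
$$\langle u,\nu'\rangle>0,\qquad C_z\subset\{\langle\cdot-y',u\rangle\le0\}.$$

Consider $w=z+(1-40\varepsilon)u+20\varepsilon\nu'$. By (9), $d(w)\ge-5\varepsilon-\varepsilon+19\varepsilon-5\varepsilon>0$. Thus some point of $E$ is within $\varepsilon$ of $w$, and this point lies in $B(z,1)$. Therefore $\langle y'-z,u\rangle\ge1-41\varepsilon$.

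The face $C_z\cap\{\langle\cdot-y',u\rangle=0\}$ consequently has diameter at most $2\sqrt{82\varepsilon}<1/4$. Let $z'\in E$ be one of its vertices. The ball $B(z',1)$ contains this face and $B(y'+\nu'/2,3\varepsilon)$. Also $d(y'+\nu'/2)\ge3\varepsilon$, by (9). By (16), $C_{z'}$ contains both $y'$ and $y'+\nu'/2$. It then contains $x'$, a contradiction.

Finally, $S$ is ball standard and $f\ge f_0$. A union bound over a net of $S$ gives $d_H(\mathbb X_n,S)=O((\ln n/n)^{1/D})$ w.h.p., and the bound on $R_n^{\rm top}$ follows.

**Second point.** We empty slightly more than a half-ball at the boundary, and show that the observations around its rim seal the opening. Since $a/2<1-1/D$, we can fix small $h,\varepsilon>0$ such that
$$a':=a(1+\varepsilon)\,\frac{|B(0,1/\sqrt2)\cap\{y_D\ge-3h\}|}{v_D}<1-\frac1D.$$
Let $O=\{y:y_D>-2h,\ 1/\sqrt2<\|y\|<3\}$. Let $\Sigma$ be the boundary of $B(0,2)\cap\{y_D\ge-h\}$, a closed surface around $0$.

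Each $w\in\Sigma$ lies on a segment $[p,q]$ with $p,q\in O$, both at distance less than $1$ from some $z\in O$. This is trivial if $w\in O$. Otherwise $w=(w',-h)$ with $\|w'\|^2\le\frac12-h^2$. As $D\ge3$, there are orthonormal $e,e'\in\mathbb R^{D-1}$ with $w'\in\mathbb Re$. Choose $t$ with $\frac12-h^2<t^2<\frac12$, and take
$$p=(te,-h),\qquad q=(-te,-h),\qquad z=(te',-h).$$

Replace $p$ and $q$ by the vertices of small simplices around them. Then $w$ is interior to a local hull, and this persists under small perturbations of all the points. By compactness, there are finitely many closed balls in $O$ such that $\Sigma\subset H_1(E)$ whenever $E$ meets all of them.

Take a fixed neighbourhood of a minimiser of $f$ on $\partial S$, in which $f\le(1+\varepsilon/2)f_1$. Place there $n^{1-1/D+o(1)}$ points $x_j$ with $d(x_j)=2hr_n$, more than $6r_n$ apart. At each $x_j$ use coordinates with unit length $r_n$ and last axis $\nu(x_j)$. By (9), for large $n$, the balls above lie in $S$, and $S\cap B(0,1)\subset\{y_D\ge-3h\}$.

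In the coupling of Section 2.2.1, consider the event that $\Pi_{(1+\varepsilon)nf_1}$ avoids $S\cap B(x_j,r_n/\sqrt2)$ while $\Pi^-$ meets all the balls attached to $x_j$. These events are independent, and each has probability at least $n^{-a'+o(1)}$. So the number that occur tends to infinity in probability.

W.h.p., in this neighbourhood, $\Pi^-\cap S\subset\mathbb X_n\subset\Pi_{(1+\varepsilon)nf_1}$. By (8), each event that occurs then gives an uncovered point $x_j$ enclosed by a covered surface. The number of bounded components of the complement of $\hat S_{r_n}$ therefore tends to infinity in probability. Alexander duality concludes the proof. $\square$
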